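# How Many Worlds Does Minimal Peer Prediction Need?

Claude

*Autonomous unpublished manuscript*

A minimal peer prediction mechanism asks each worker for an observation and nothing else. When beliefs are subjective, such a mechanism must draw on reports from other tasks. Witkowski and Parkes [2013] show that $O(b^{-2}\log(1/b))$ tasks suffice for binary signals, provided that every signal moves a worker's belief by at least $b$. We extend their theorem to every finite partially ordered set of signals and determine the number of tasks required, up to an absolute constant factor. The answer is a combinatorial parameter of the order. Our mechanism needs no belief change bound, and the matching lower bound holds for every $b<1/2$. For totally ordered signals, including real-valued ones, two tasks suffice. For $k$ signals arranged in ranked levels of $r$ unranked labels, the answer is $\Theta(\min\{k,r^2\})$.

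## 1. INTRODUCTION

Consider a requester who collects judgments on many similar items, such as grades for essays. Following Witkowski and Parkes [2013], we call each item a *world*. An agent observes one signal in one world and reports it. Her beliefs are her own and are unknown to the requester, who wants honest reporting to be a strict equilibrium.

The Empirical Peer Shadowing Mechanism of Witkowski and Parkes achieves this for two signals, "low" and "high". Its authors ask for tighter sample bounds, for more signals, and for a treatment of polls with a single world. With more signals, the requester usually still knows that some are higher than others. We model this knowledge by a partial order.

Our main result is that one parameter of the order, its *bottleneck* $\Lambda$, determines how many reports are needed. With two agents per world, $6\Lambda+1$ worlds suffice. Conversely, every minimal mechanism needs at least $\Lambda/3$ agents, however they are assigned to worlds, and even if it is given a belief change bound. Some cases are:

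| Signals | Worlds needed, with two agents each |
|---|---|
| A rating scale of any length | exactly $2$ |
| $k$ signals in ranked levels of $r$ unranked labels | $\Theta(\min\{k,r^2\})$ |
| $k$ pairs of ratings, ordered coordinatewise | $\Theta(k)$ |

For binary signals we also find the exact answer for every $b$: one world if $b>3/2-\sqrt2$, and two otherwise.

Section 2 sets up the model and Section 3 collects standard tools. Section 4 treats total orders, where we shadow from a sampled posterior instead of a learned prior. Section 5 gives the general mechanism and the lower bound. Section 6 discusses limitations.

### Related Work

Dasgupta and Ghosh [2013] elicit binary signals with a constant number of tasks and no belief change bound, by subtracting cross-task agreement from same-task agreement. Removing $b$ in the binary case is therefore not new. Baillon and Xu [2021] elicit signals through bets that compare two items. Witkowski [2014], Shnayder et al. [2016] and Radanovic et al. [2016] allow more signals under conditions on their correlation. We show that payments based on one peer and the signal prior cannot handle even three ordered signals.

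Kamble et al. [2018] are closest to our setting. They allow any finite signal set and one task per agent, but their number of tasks depends on the number of signals and on a known non-degeneracy gap. Schoenebeck and Yu [2020] allow continuous signals and obtain approximate guarantees from finitely many tasks.

Kong [2020] achieves the stronger property of dominant truthfulness when two agents share $2k$ tasks. Her payment is nontrivial only for joint distributions of full rank. Kong [2026] proves that $2k$ tasks are necessary in that model, and Aznag et al. [2026] study its binary case. We borrow from this line of work the view of expected payments as polynomials. Like Kong's, our lower bound examines signals that are rare or nearly indistinguishable. Her bound concerns mechanisms that work for all joint distributions, whereas ours applies to ordered two-state beliefs and depends on the order. Frongillo and Witkowski [2017] and Zheng et al. [2021] give general geometric conditions for truthful mechanisms to exist.

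Chen et al. [2026] reward concordance, in the sense of Kendall [1938], between agents who each rank several items. Our mechanism for total orders also rewards concordance. Here each agent sees only one item, and the signal itself is elicited.

## 2. MODEL

Signals come from a partially ordered set $(S,\prec)$ with $k\ge2$ elements. The set is finite except where stated in Section 4. Each agent belongs to one world.

An agent's *belief type* consists of finitely many states, a positive prior on them, and a fully mixed signal distribution for each state. She believes that the states of different worlds are independent draws from this prior. Given the states, signals are independent draws from the corresponding distributions.

Fix an agent. Let $P(s,y)$ be her probability that two agents in one world observe $s$ and $y$. Her signal prior and signal posteriors are
$$p(s)=\sum_y P(s,y),\qquad q_s(y)=P(s,y)/p(s).$$

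A *cut* is a partition $(A,B)$ of $S$ into nonempty sets such that $a\prec x$ for all $a\in A$ and $x\in B$.

*Definition 2.1 (Admissible belief).* A belief type is admissible if:

- (A1) $q_s\ne q_x$ whenever $s\ne x$;
- (A2) $q_s(B)<q_x(B)$ whenever $s\prec x$ and $(A,B)$ is a cut.

Condition (A1) is stochastic relevance [Miller et al. 2005]. Condition (A2) says that a higher signal makes a high peer signal more likely. For $S=\{l\prec h\}$, every type allowed by Witkowski and Parkes [2013] is admissible, by their Lemma 2.2.

Call a type with at least two states *monotone* if the states $\theta$ can be ordered, and $\prec$ extended to a total order, so that $\Pr(x\mid\theta)/\Pr(s\mid\theta)$ strictly increases in $\theta$ whenever $s$ precedes $x$. Monotone likelihood ratios imply stochastic dominance [Milgrom 1981], so monotone types are admissible. Our mechanisms work for all admissible types. Our lower bounds use only monotone types with two states.

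A type has *belief change bound* $b$ if every $q_s$ has total variation distance at least $b$ from $p$. For binary signals this is the condition of Witkowski and Parkes, and it can hold only for $b<1/2$.

A *minimal mechanism* collects one signal report from each agent and pays real-valued functions of the reports. Random payments are replaced by their expectations, assumed finite. The mechanism is *strictly truthful* on a class of types if, for every agent, type and signal, the honest report is the unique best response to honest reports by the others. This is strict ex post subjective incentive compatibility [Witkowski and Parkes 2012].

Cuts are nested, so any collection of cuts divides $S$ into consecutive *segments*. Write $\max A$ and $\min B$ for the sets of maximal elements of $A$ and minimal elements of $B$.

*Definition 2.2 (Bottleneck).* The cost of a cut $(A,B)$ is $|\max A|\cdot|\min B|$. The bottleneck $\Lambda$ of $S$ is the least integer $\lambda$ such that the cuts of cost at most $\lambda$ divide $S$ into segments of at most $\lambda$ signals each.

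A total order has $\Lambda=1$. If $S$ consists of ranked levels of $r$ incomparable signals, every cut costs $r^2$, so $\Lambda=\min\{k,r^2\}$. For pairs of ratings on a common scale, the only cuts split off the lowest and the highest pair, and $\Lambda=k-2$.

## 3. PRELIMINARIES

We recall the facts we need about scoring, estimation and orders.

### 3.1. The Quadratic Scoring Rule

The quadratic rule [Brier 1950] scores a forecast $q$ against an outcome $y$ by
$$Q(q,y)=\tfrac12\big(1+2q(y)-\|q\|_2^2\big)\in[0,1].$$
Expanding the square gives
$$\mathbb E_{y\sim q}\big[Q(q,y)-Q(q',y)\big]=\tfrac12\|q-q'\|_2^2.\tag{1}$$
Classical peer prediction [Miller et al. 2005] pays $Q(q_x,y)$ for report $x$ and peer report $y$. This requires knowing $q_x$.

### 3.2. Unbiased Estimation

LEMMA 3.1. *[Halmos 1946] Every polynomial of degree at most $d$ in the entries of $P$ has an unbiased estimator that uses one pair of signals from each of $d$ worlds.*

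PROOF. Replace each monomial $\prod_{j=1}^{d'}P(z_j,w_j)$ by the indicator that world $j$ yields the pair $(z_j,w_j)$ for all $j\le d'$. □

### 3.3. Partial Orders

A *linear extension* is a total order consistent with $\prec$. Every linear extension of a subset extends to one of the whole set. Any two incomparable elements are consecutive in some linear extension: list the elements below either of them, then the two, then the rest.

Join two signals by an edge if they are incomparable, and call the components of this graph *blocks*. A signal outside a block lies above both ends of any edge in it or below both. It therefore lies above or below the whole block. Hence the blocks are exactly the segments produced by all cuts together.

## 4. POSTERIOR SHADOWING

In this section $S\subseteq\mathbb R$ is a finite set or an interval, with its usual order. For an interval we allow arbitrary state spaces. Peer shadowing shifts the signal prior in the direction of the report. We instead start from a sample of *another agent's posterior*, namely the report of her peer. The direction of the shift is set by comparing the two agents' reports.

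### 4.1. Mechanism

Fix a strictly increasing $\varphi:S\to[0,1]$. The *Posterior Shadowing Mechanism* uses two worlds with two agents each:

1. All four agents report in private.
2. For a given agent, let $x$ be her report and $y$ her peer's. Let $z,w$ be the reports from the other world, in a fixed order. Pay her
$$\operatorname{sgn}(x-z)\,\big(\varphi(y)-\varphi(w)\big).\tag{2}$$

### 4.2. Analysis

Let $\mu(s)=\mathbb E_{y\sim q_s}[\varphi(y)]$. For finite $S$, the function $\varphi$ is a constant plus a positive combination of the indicators of the upper sides of cuts. So (A2) makes $\mu$ strictly increasing. The same holds for real signals with strictly monotone likelihood ratios, such as a non-constant state plus Gaussian noise.

THEOREM 4.1 (TRUTHFULNESS). *Posterior Shadowing is strictly truthful on all types for which $p$ has full support and $\mu$ is strictly increasing. This includes all admissible types on a finite total order.*

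PROOF. The other world is independent of the agent's own. With signal $s$, her expected loss from reporting $x\ne s$ is therefore
$$\mathbb E_{z\sim p}\Big[\big(\operatorname{sgn}(s-z)-\operatorname{sgn}(x-z)\big)\big(\mu(s)-\mu(z)\big)\Big].$$
Since $\mu(s)-\mu(z)$ has the sign of $s-z$, the integrand is nonnegative. It is positive when $z=x$ or $z$ lies strictly between $s$ and $x$. This event has positive probability. □

The first claim of the next result is a familiar obstruction [Jurca and Faltings 2011]. The second says exactly when a belief change bound removes it.

PROPOSITION 4.2. *No minimal mechanism with one world is strictly truthful on all monotone types. For admissible binary types with belief change bound $b$, one world suffices if and only if $b>3/2-\sqrt2$.*

PROOF. Fix two states with strictly monotone likelihood ratios. For any signal, some state prior makes the state posterior after that signal uniform. Two agents with different signals can thus hold identical beliefs about all other reports, and they cannot strictly prefer different reports.

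For binary signals, write $\pi=p(h)$. The posteriors average to the prior, so
$$\pi\big(q_h(h)-\pi\big)=(1-\pi)\big(\pi-q_l(h)\big).\tag{3}$$
As in Lemma 5.2 of Witkowski and Parkes [2013], this gives $q_h(h)\ge \pi+b/\pi-b\ge2\sqrt b-b$. The same bound holds for $q_l(l)$. If $b>3/2-\sqrt2$, both exceed $1/2$, and paying for agreement with a peer is strictly truthful.

Conversely, choose $c<1/2$ with $2c(1-c)=1-1/\sqrt2$. Take two states that produce $h$ with probabilities $c$ and $1-c$, and give them prior probabilities $1-c$ and $c$. After $h$ the state posterior is uniform. Here $\pi=1-1/\sqrt2$ and $q_h(h)=1/2$. By (3), the two belief changes are $(\sqrt2-1)/2$ and $3/2-\sqrt2$. Swapping the prior probabilities gives a type with the same belief changes, whose state posterior is uniform after $l$. So the obstruction applies for all $b\le3/2-\sqrt2$. □

It also matters that (2) uses a *pair* of reports from the other world.

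PROPOSITION 4.3. *Let $S=\{1,\dots,k\}$ with $k\ge3$. Suppose an agent is scored using one peer and at most one report from each other world. Then the mechanism is not strictly truthful on monotone types, even if the signal prior is known to be uniform.*

PROOF. Take a strictly increasing vector $v$ with $\sum_s v_s=0$, $v_{k-1}>0$ and all $|v_s|<1/k$. For $0<\gamma\le1$, let two equally likely states have signal distributions $1/k\pm\gamma v$. This type is monotone, $p$ is uniform, and
$$q_s(y)=1/k+k\gamma^2v_sv_y.$$
Signal $k-1$ under $\gamma=1$ and signal $k$ under $\gamma^2=v_{k-1}/v_k$ therefore induce the same beliefs about all the reports used. □

## 5. THE SEGMENTED SHADOWING MECHANISM

We now turn to an arbitrary finite partial order. Within a segment we use classical peer prediction, rescaled so that it can be estimated without bias. At a cut we need a threshold that separates all posteriors below the cut from all those above it. The difficulty is that we do not know which posteriors lie closest to the gap, and maxima and minima are not polynomials.

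### 5.1. Mechanism

Let $u_1,\dots,u_\alpha,v_1,\dots,v_\beta\in[0,1]$, where $\alpha,\beta\ge1$ and every $u_i$ is smaller than every $v_j$. Put $u_0=-1$ and $v_0=2$, and define
$$R=\prod_{i,j\ge1}(v_j-u_i),\qquad \Pi=\prod_{i,j\ge0}(v_j-u_i),$$
$$H(\tau)=\frac{\Pi}{2\pi\sqrt{-1}}\oint\frac{(\tau-\zeta)\,d\zeta}{\prod_{i\ge0}(\zeta-u_i)\prod_{j\ge0}(v_j-\zeta)}.\tag{4}$$
The contour runs counterclockwise around all the $u_i$ and none of the $v_j$. For $\alpha=\beta=1$, for example, $H(\tau)=(3+v_1-u_1)\tau-u_1-2v_1$. Up to sign, $H$ is a first subresultant [Sylvester 1853]. We prove the properties we need directly.

Use the cuts of cost at most $\Lambda$ and the segments they produce. For each such cut $C=(A,B)$, let $\alpha=|\max A|$ and $\beta=|\min B|$. Form $H$ and $R$ from the numbers $u=(q_a(B))_{a\in\max A}$ and $v=(q_x(B))_{x\in\min B}$, and set
$$W_C=\prod_{a\in\max A}p(a)^\beta\prod_{x\in\min B}p(x)^\alpha,\qquad G_C(\tau)=W_CH(\tau),\qquad \rho_C=W_CR.$$
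Each segment $T$ is bordered by at most two of these cuts. Set
$$\varepsilon_T=\prod_{C\text{ borders }T}\rho_C\;\prod_{s\in T}p(s)^2.$$
For $x\in T$ and $y\in S$, define
$$F_{x,y}(P)=\sum_{C=(A,B):\,x\in B}G_C\big(\mathbf 1[y\in B]\big)+\varepsilon_T\,Q(q_x,y).\tag{5}$$
We will show that (5) is a polynomial in $P$ of degree at most $6\Lambda$, with coefficients that do not depend on the belief type.

The *Segmented Shadowing Mechanism* uses $6\Lambda+1$ worlds with two agents each:

1. All agents report in private.
2. An agent who reports $x$, and whose peer reports $y$, is paid the estimator of $F_{x,y}$ from Lemma 3.1. It is evaluated on the pairs reported in the other $6\Lambda$ worlds.

There are finitely many report profiles, so a positive affine transformation puts all payments in $[0,1]$.

### 5.2. Analysis

We first show that $H$ has low degree and separates the two sides of a cut.

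LEMMA 5.1 (SEPARATION). *The function $H$ is affine and increasing in $\tau$. Its coefficients are polynomials of degree at most $\beta$ in each $u_i$ and at most $\alpha$ in each $v_j$. For all $i,j\ge1$,*
$$H(u_i)\le-R\qquad\text{and}\qquad H(v_j)\ge R.$$

PROOF. Let $I_0=\{0,\dots,\alpha\}$ and $J_0=\{0,\dots,\beta\}$. For $I\subseteq I_0$ and $J\subseteq J_0$, put
$$D(I,J)=\frac1{2\pi\sqrt{-1}}\oint\frac{d\zeta}{\prod_{i\in I}(\zeta-u_i)\prod_{j\in J}(v_j-\zeta)}.$$
Then $D(\emptyset,J)=0$. Also, $D(I,\emptyset)$ equals $1$ if $|I|=1$ and $0$ otherwise. Writing $v_j-u_i=(v_j-\zeta)+(\zeta-u_i)$ gives, for $i\in I$ and $j\in J$,
$$D(I,J)=\frac{D(I,J\setminus j)+D(I\setminus i,J)}{v_j-u_i}.\tag{6}$$
By induction, for nonempty $I$ and $J$, the function $D(I,J)$ is a nonempty sum of products $\prod_{(i,j)\in E}(v_j-u_i)^{-1}$. Each $E$ is a spanning tree of the complete bipartite graph on $I$ and $J$, because (6) attaches a leaf to a smaller tree. In particular, $D(I,J)>0$.

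Since $\tau-\zeta=(\tau+1)-(\zeta-u_0)$,
$$H(\tau)=(\tau+1)\,\Pi\,D(I_0,J_0)-\Pi\,D(I_0\setminus0,J_0).$$
The slope is positive, and $\Pi$ clears all denominators. For $i\ge1$, the product $\Pi$ has $\beta+1$ factors containing $u_i$, and every tree cancels at least one of them. This proves the degree bound for $u_i$. The bound for $v_j$ follows in the same way.

Now suppose $I$ and $J$ both contain $0$. Apply (6) with the pairs $(i,0)$ and $(0,j)$ to remove the nonzero indices one at a time, discarding the other, nonnegative, term. Since $D(\{0\},\{0\})=1/3$,
$$D(I,J)\ge\Big(3\prod_{i\in I\setminus0}(2-u_i)\prod_{j\in J\setminus0}(v_j+1)\Big)^{-1}.$$
We also have $\Pi=3R\prod_{i\ge1}(2-u_i)\prod_{j\ge1}(v_j+1)$. Hence (4) gives
$$-H(u_i)=\Pi\,D(I_0\setminus i,J_0)\ge(2-u_i)R\ge R,$$
$$H(v_j)=\Pi\,D(I_0,J_0\setminus j)\ge(v_j+1)R\ge R.\qquad\square$$

THEOREM 5.2 (TRUTHFULNESS). *For every finite partial order, Segmented Shadowing with $6\Lambda+1$ worlds is well defined and strictly truthful on all admissible types.*

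PROOF. Each $q_a(B)$ is a linear form in $P$ divided by $p(a)$. By Lemma 5.1 and the definition of $R$, the weight $W_C$ clears the denominators of both $H$ and $R$. So $G_C$ and $\rho_C$ are polynomials in $P$ of degree at most $2\alpha\beta\le2\Lambda$. Moreover, $p(x)^2Q(q_x,y)$ is a quadratic polynomial. The last term of (5) thus has degree at most $4\Lambda+2|T|\le6\Lambda$, and the mechanism is well defined.

Fix an admissible type. By (A2), the numbers $u_i$ and $v_j$ at each cut satisfy $u_i<v_j$. Hence $0<\rho_C\le1$ and $\varepsilon_T>0$. Since every $p(s)<1$, we have $\varepsilon_T<\rho_C$ whenever $C$ borders $T$.

Every signal in $A$ is weakly below an element of $\max A$, and every signal in $B$ is weakly above an element of $\min B$. So (A2) and Lemma 5.1 yield
$$G_C(q_s(B))\le-\rho_C\quad(s\in A),\qquad G_C(q_s(B))\ge\rho_C\quad(s\in B).\tag{7}$$

Let the agent observe $s$ and report $x\in T$, while the others are honest. The other worlds are independent of her own, and $G_C$ is affine. Her expected payment is therefore
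$$\sum_{C=(A,B):\,x\in B}G_C(q_s(B))+\varepsilon_T\,\mathbb E_{y\sim q_s}[Q(q_x,y)].$$
Suppose $x\ne s$, and compare this with the honest report.

(Case 1): $s\in T$. The sum over cuts is unchanged. By (1) and (A1), she loses $\varepsilon_T\|q_s-q_x\|_2^2/2>0$.

(Case 2): $s\notin T$. By (7), she loses at least $\rho_C$ at every cut $C$ of the mechanism that separates $s$ from $x$. The other cuts contribute no change. One of the separating cuts borders $T$, and the scoring term gains at most $\varepsilon_T<\rho_C$.

In both cases the lie is strictly worse. □

### 5.3. Optimality

The lower bound treats all but two signals as rare. We need three lemmas. The first chooses the two common signals without breaking up any block.

LEMMA 5.3. *There are a minimal signal $\bot$ and a different maximal signal $\top$ whose deletion leaves every block connected or empty.*

PROOF. Fix a maximal element $m$ of the lowest block. Among the vertices of this block at greatest graph distance from $m$, let $\bot$ be $\prec$-minimal. Deleting a farthest vertex leaves the block connected or empty.

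Suppose $x\prec\bot$. Then $x$ lies in the same block. On a shortest path from $x$ to $m$, let $z$ be the first vertex that is not strictly below $\bot$. It exists because $m$ is maximal. Its predecessor is below $\bot$ and incomparable to $z$, so $z\succeq\bot$ is impossible. Thus $z$ is adjacent to $\bot$, and $x$ is at least as far from $m$ as $\bot$ is. This contradicts the choice of $\bot$, so $\bot$ is minimal in $S$.

The dual argument in $S\setminus\{\bot\}$ gives $\top$. It is maximal in $S$ because $\bot$ is minimal. □

Let $S'=S\setminus\{\bot,\top\}$. Its blocks are the nonempty remainders of the blocks of $S$. Given $b<1/2$, fix $0<\eta<1/6$ with $(1/2-3\eta)(1-2\eta)>b$. Let $\Omega$ be the set of vectors $t\in(1-3\eta,1-2\eta)^{S'}$ whose coordinates are distinct and increase along $\prec$. Each linear extension of $S'$ corresponds to a nonempty open subset of $\Omega$.

By a *line* we mean a polynomial $\ell(\tau;t)$ of degree at most one in $\tau$.

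LEMMA 5.4. *Suppose a minimal mechanism with $N$ agents is strictly truthful on monotone two-state types with belief change bound $b$. Let $U\subseteq S'$ with $|U|\ge2$. Then there are nonnegative integers $(d_s)_{s\in S'}$ with sum at most $N-1$, and lines $(\ell_x)_{x\in U}$ that are not all equal, such that each line has degree at most $d_s$ in $t_s$ and*
$$\ell_s(t_s;t)\ge\ell_x(t_s;t)\qquad\text{for all } s,x\in U,\ t\in\overline\Omega.\tag{8}$$

PROOF. For $t\in\Omega$ and small positive $(e_s)_{s\in S'}$, take two equally likely states with signal distributions $f$ and $g$, where
$$f(s)=e_st_s,\quad g(s)=e_s(1-t_s)\quad(s\in S'),\qquad f(\bot)=g(\top)=\eta.$$
The remaining mass goes to $f(\top)$ and $g(\bot)$.

After signal $s\in S'$, the first state has posterior probability $t_s$. As $e\to0$, this probability tends to $\eta$ after $\bot$ and to $1-\eta$ after $\top$. The total variation distance between $f$ and $g$ tends to $1-2\eta$, and a signal with state posterior $\tau$ changes the signal belief by $|\tau-1/2|$ times that distance. So for small $e$ the type is monotone and has belief change bound $b$.

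Fix an agent. Let $L_x(\tau;t,e)$ be her expected payment for report $x$ when she assigns probability $\tau$ to the first state in her own world. Given the states of all worlds, the probability of a profile of the other agents' signals is a product of $N-1$ entries of $f$ and $g$. Therefore
$$L_x(\tau;t,e)=\sum_{d}\ell_{x,d}(\tau;t)\prod_{s\in S'}e_s^{d_s},$$
where $\sum_s d_s\le N-1$ and $\ell_{x,d}$ is a line of degree at most $d_s$ in $t_s$.

By strictness, there are vectors $d$ for which the lines $(\ell_{x,d})_{x\in U}$ are not all equal. Choose positive, rationally independent weights $\omega_s$, and among these vectors take the unique one that minimizes $\sum_s\omega_sd_s$. Put $\ell_x=\ell_{x,d}$.

Now set $e_s=\delta^{\omega_s}$ in the inequality $L_s(t_s;t,e)-L_x(t_s;t,e)>0$. Dividing by $\delta^{\sum_s\omega_sd_s}$ and letting $\delta\to0$ proves (8) on $\Omega$. It extends to $\overline\Omega$ by continuity. □

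Call a subset of $U$ *flat* if all its signals have the same line.

LEMMA 5.5 (RIGIDITY). *In Lemma 5.4, let $U$ be a union of blocks of $S'$.*

*(a) If two incomparable signals in $U$ have the same line, their block is flat.*

*(b) If $s\in U$ and $d_s=0$, the block of $s$ is flat.*

*(c) Let $K$ and $K^+$ be consecutive blocks of $S'$ in $U$, with $K$ the lower one. Put $\alpha'=|\max K|$ and $\beta'=|\min K^+|$. Suppose that $\beta'(\alpha'-1)\ge N$ and $\alpha'(\beta'-1)\ge N$. If either block is flat, then $K\cup K^+$ is flat.*

PROOF. We use two observations. An affine function that is nonpositive at two points and nonnegative at a point strictly between them is zero. A polynomial identity that holds on a nonempty open set of vectors $t$ holds everywhere. We omit the argument $t$ from lines.

(a) Let $s$ and $x$ be incomparable with $\ell_s=\ell_x$, and let $z\ne s$ be incomparable to $x$. Some linear extension puts $z$ between $s$ and $x$: use the order $x,z,s$ if $z\prec s$, and $s,z,x$ otherwise. On the corresponding open set, (8) makes $\ell_z-\ell_s$ nonpositive at $t_s$ and $t_x$, and nonnegative at $t_z$. Hence $\ell_z=\ell_s$. Equality thus spreads from an edge to every adjacent edge, and so through the block.

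(b) A singleton block is flat. Otherwise choose $x$ incomparable to $s$, and a linear extension in which the two are consecutive. For $t$ in the corresponding open set, we can move $t_s$ to the other side of $t_x$ and again obtain a point of $\Omega$. No line changes, because $d_s=0$. By (8), $\ell_x-\ell_s$ is nonpositive at a point on each side of $t_x$ and nonnegative at $t_x$. So $\ell_x=\ell_s$, and (a) applies.

(c) Suppose $K$ is flat. The other case follows by reversing the order. Subtract the common line of $K$ from all lines, so that it becomes zero. This preserves (8) and the degree bounds. For $x\in\min K^+$, let
$$\sigma_x(t)=\ell_x(t_x;t).$$
This polynomial has degree at most $d_x+1$ in $t_x$.

For each $a\in\max K$, some linear extension has $a$ and $x$ consecutive. So $\overline\Omega$ contains a relatively open piece of the hyperplane $t_a=t_x$. On that piece, (8) gives
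$$0\le\ell_x(t_x)=\ell_x(t_a)\le0.$$
Thus $\sigma_x$ is divisible by $\prod_{a\in\max K}(t_x-t_a)$. Consequently, either $\sigma_x=0$ or $d_x\ge\alpha'-1$. Since $\sum_s d_s<N\le\beta'(\alpha'-1)$, some $x\in\min K^+$ has $\sigma_x=0$.

The hypotheses imply $\beta'\ge2$, so choose another $z\in\min K^+$ and any $a\in K$. On the nonempty open part of $\Omega$ where $t_a<t_z<t_x$, (8) gives
$$\ell_z(t_a)\le0,\qquad \ell_z(t_z)\ge0,\qquad \ell_z(t_x)\le\sigma_x=0.$$
Hence $\ell_z=0$, and so $\sigma_z=0$. Exchanging the roles of $x$ and $z$ gives $\ell_x=0$. By (a), every line of $K^+$ is zero. □

THEOREM 5.6 (OPTIMALITY). *Let $S$ be any finite partial order with $k\ge2$, and let $b<1/2$. Every minimal mechanism that is strictly truthful on monotone two-state types with belief change bound $b$ has at least $\Lambda/3$ agents. Consequently, the least number $n^*$ of two-agent worlds that permits strict truthfulness on admissible types satisfies*
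$$\Lambda/6\;\le\;n^*\;\le\;6\Lambda+1,$$
*with or without the belief change bound.*

PROOF. Let the mechanism have $N$ agents. We have $N\ge2$, since a lone agent's payment depends only on her report.

First let $U$ be a single block of $S'$ with at least two signals. Its lines from Lemma 5.4 are not all equal. So Lemma 5.5(b) gives $d_s\ge1$ for all $s\in U$. Hence every block of $S'$ has at most $N-1$ signals. If $S$ has more than one block, then $\bot$ and $\top$ lie in different blocks, and every block of $S$ has at most $N$ signals.

Now suppose $\Lambda>3N$. Then the cuts of cost at most $3N$ leave a segment $T$ with $|T|>3N$. This segment is a union of consecutive blocks, and every cut between them costs more than $3N$. Apply Lemma 5.4 to $U=T\cap S'$. Since $|U|>N-1$, some $s\in U$ has $d_s=0$, and its block is flat.

Consider any cut $(A,B)$ inside $T$, with $\alpha=|\max A|$ and $\beta=|\min B|$. Each of these two sets lies in one block, so $\alpha,\beta\le N$. As $\alpha\beta>3N$, it follows that $\alpha,\beta\ge4$. After $\bot$ and $\top$ are deleted, the two blocks at this cut have $\alpha'\ge\alpha-1$ and $\beta'\ge\beta-1$. Therefore
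$$\beta'(\alpha'-1)\ge(\beta-1)(\alpha-2)\ge\tfrac38\alpha\beta>N,$$
and likewise $\alpha'(\beta'-1)>N$.

By Lemma 5.5(c), flatness spreads across every cut inside $T$. So all of $U$ is flat, contradicting Lemma 5.4. This proves $\Lambda\le3N$. The bounds on $n^*$ follow from $N=2n^*$ and Theorem 5.2. □

For comparison, at $b=0.05$ the analysis of Empirical Peer Shadowing calls for samples from 1351 other worlds to elicit a binary vote. Posterior Shadowing uses one other world to elicit a rating on any scale. If each rating comes with one of $r$ unranked labels, $6r^2$ other worlds suffice however long the scale is. Once the scale has at least $r$ levels, no minimal mechanism avoids this quadratic growth.

## 6. CONCLUSION

We have determined, up to a constant factor, how many worlds minimal peer prediction with subjective priors requires for every finite partial order of signals. The number depends on the bottleneck of the order, and a belief change bound can improve it by at most a constant factor. For total orders, one pair of reports from a second world achieves what one peer and exact knowledge of the signal prior cannot.

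Three questions remain. The constants in Theorem 5.6 do not match. When $\Lambda$ is large, the incentives of Segmented Shadowing can be very small relative to its payment range, and we have not determined how much additional worlds can strengthen them. Finally, as in Witkowski and Parkes [2013], honesty is a strict equilibrium but need not be the only or the best-paid one. It would be interesting to know whether the bottleneck also governs those stronger guarantees.
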